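# Greedy Multiple Kernel Learning with $\ell_2$ Selection Can Fail to Converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines how greedy multiple kernel learning (MKL) depends on the norm used to compare functional gradients. Jin, Yang and Mahdavi proposed replacing the RKHS norm by the $\ell_2$ norm of the data, and derived a geometric rate under a condition on the kernel matrices. We show that, without such a condition, the replacement can destroy convergence. There are three smooth kernels and a smooth target for which the $\ell_2$ rule, run forever on the population, removes less than one percent of the excess risk. The same update with the RKHS norm removes all of it. A fourth kernel whose RKHS contains the target can be added to the pool and is never selected. On $N$ samples, the failure persists for $\Omega(N^{1/8})$ iterations. In operator terms, the convergence of greedy products of orthogonal projections does not extend to three positive contractions.

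**Keywords:** multiple kernel learning, greedy coordinate descent, products of contractions, lower bounds

## 1. Introduction

Multiple kernel learning builds a predictor from a pool of reproducing kernels (Lanckriet et al., 2004). Greedy methods suit this task because each iteration touches a single kernel, the one with the largest functional gradient. The gradients lie in different spaces, so one must decide how to compare them. The usual choice is the functional (RKHS) norm.

Jin et al. (2013) argued for the empirical $\ell_2$ norm, which measures how much an update changes the predictions. They credited this choice for the geometric rate of their Algorithm 2. That rate involves the smallest non-zero eigenvalues of the kernel matrices, which vanish as the sample grows if the kernels have infinite rank. This leaves a basic question: *does the $\ell_2$ rule converge at all when the eigenvalues are not bounded below?*

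Existing theory suggests that it should. Each iteration multiplies the residual by a positive contraction, and the $\ell_2$ rule picks the contraction that moves the residual farthest. For orthogonal projections, this procedure always converges in norm (Jones, 1987; Borodin and Kopecká, 2020), and its worst-case rates are well understood (DeVore and Temlyakov, 1996; Klusowski and Siegel, 2023). It also converges for projections onto symmetric convex sets (Borodin and Kopecká, 2023). The divergent examples known to us use asymmetric convex sets (Hundal, 2004), allow increasingly poor greedy choices (Temlyakov, 2002; see also Novikov, 2026), or prescribe the order of the operators by hand.

The last group is closest to this paper. Paszkiewicz (2012) constructed a divergent product of five orthogonal projections. Kopecká and Müller (2014) reduced the number to three, and Kopecká and Paszkiewicz (2017) simplified the proof. We borrow three of their devices: following a sequence of quarter circles, which goes back to Hundal; tilting each point of a circle into a new dimension; and imitating a chain of projections by powers of one operator. Their orders cannot be greedy, by Jones's theorem. Our task is to make the algorithm choose a divergent order by itself.

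**Outline of contributions.**

- We construct three smooth kernels on which the $\ell_2$ rule never removes more than an $\varepsilon$ fraction of the excess risk, however ties are broken. To our knowledge, this is the first greedy product of positive contractions that diverges in norm.
- We locate the threshold. Among the scores $\langle r,K_j^p r\rangle$ with $p\ge1$, only the functional norm, $p=1$, converges for every pool. The $\ell_2$ norm is $p=2$.
- We give a well-specified problem with four kernels on which Algorithm 2 of Jin et al., run on $N$ samples, has constant excess risk for $d\lesssim N^{1/8}$ iterations. Changing only the selection norm gives excess risk $O(d^{-1/3})$.

Section 2 defines the selection rules. Section 3 treats the functional norm. Section 4 contains the construction, its analysis and the finite-sample result. Section 5 lists what remains open.

## 2. Problem Setting: Selection Rules for Greedy MKL

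Let $(x,y)$ be a random example with $x\sim\mu$ and $y\in\{-1,+1\}$, and put $f^*(x)=\mathrm E[y\mid x]$. Write $\|\cdot\|$ for the norm of $L_2(\mu)$. The risk $\mathcal E(f)=\frac12\mathrm E(f(x)-y)^2$ satisfies $\mathcal E(f)-\mathcal E(f^*)=\frac12\|f-f^*\|^2$.

Let $\kappa_1,\dots,\kappa_m$ be kernels with $\kappa_j(x,x)\le1$, separable RKHSs $\mathcal H_j$, and integral operators $K_j$ on $L_2(\mu)$. We use the standard facts that $0\le K_j\le I$ and that $K_j^{1/2}$ maps the unit ball of $L_2(\mu)$ onto the unit ball of $\mathcal H_j$, viewed inside $L_2(\mu)$.

Given $N$ independent examples, the negative empirical gradient for kernel $j$ is
$$\hat g_j(f)=\frac1N\sum_{a=1}^N\bigl(y_a-f(x_a)\bigr)\kappa_j(x_a,\cdot).$$
Put $\|g\|_N^2=\frac1N\sum_a g(x_a)^2$. Algorithm 2 of Jin et al. starts from $\hat f^0=0$ and iterates
$$j_k\in\arg\max_j\|\hat g_j(\hat f^k)\|_N,\qquad \hat f^{k+1}=\hat f^k+\hat g_{j_k}(\hat f^k).\tag{1}$$
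They also project the coefficient vector onto the column space of the kernel matrix. This does not change the function, since a null vector of that matrix represents the zero function.

On the population, the negative gradient is $g_j(f)=K_j(f^*-f)$. For $r=f^*-f$, we have $\|g_j(f)\|_{\mathcal H_j}^2=\langle r,K_jr\rangle$ and $\|g_j(f)\|^2=\langle r,K_j^2r\rangle$. We therefore define the *score* $S_j(r)=\langle r,K_j^pr\rangle$. The *$p$-rule* acts on the residuals $r_k=f^*-f^k$ by
$$r_0=f^*,\qquad j_k\in\arg\max_j S_j(r_k),\qquad r_{k+1}=(I-K_{j_k})r_k.\tag{2}$$
A choice has *tolerance* $\epsilon$ if its score is within $\epsilon$ of the maximum.

## 3. Warmup: The Functional Norm Always Converges

The baseline below adapts the arguments of Jones (1987) and DeVore and Temlyakov (1996). We claim no novelty for it. The proof is in Appendix A.

**Theorem 1.** *Let $p=1$.*

*(i) If $K_1+\dots+K_m$ is injective, then $\|r_k\|\to0$.*

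*(ii) If $f^*=\sum_jf_j$ with $\sum_j\|f_j\|_{\mathcal H_j}\le R$, and the first $d\ge1$ choices have tolerance $\epsilon$, then*
$$\|r_d\|^2\le R^2d^{-1/3}+2R\sqrt{d\epsilon}.$$

## 4. A Pool of Three Kernels on Which Greedy Selection Stalls

Our main result shows that Theorem 1(i) fails for every $p>1$.

**Theorem 2.** *Let $p>1$ and $0<\varepsilon<1/2$, and let $\mu$ be uniform on the circle. There exist $C^\infty$ kernels $\kappa_1,\dots,\kappa_4$ bounded by $1$, a $C^\infty$ function $f^*$ with $\|f^*\|_\infty\le1$ and $\|f^*\|\ge1/2$, and a constant $c_0>0$ with the following properties.*

*(i) The operator $K_1+K_2+K_3$ is injective. Every execution of the $p$-rule on $\{\kappa_1,\kappa_2,\kappa_3\}$, exact or with tolerance $c_0/(k+1)^2$ at step $k$, satisfies*
$$\|r_d\|^2\ge(1-\varepsilon)\|f^*\|^2\qquad\text{for all }d.$$

*(ii) If $p\ge2$, then $f^*\in\mathcal H_4$. On the pool of all four kernels, no such execution ever selects $\kappa_4$, so the same bound holds.*

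**Remark.** In an exact execution, every score is at most $\|r_k\|^2-\|r_{k+1}\|^2$, which tends to zero. By injectivity, $r_k\to0$ weakly. Hence the iterates have no limit in norm.

The residual will have two orthogonal components. The *path* component carries almost all of its norm, and keeps that norm if kernels 1 and 2 are applied according to a certain schedule. The *clock* component is small but dominates the scores, and it forces the algorithm to follow the schedule. Kernel 3 keeps the clock running by almost undoing each step taken on it.

### 4.1 Construction

Put $\bar p=\min(p,2)$ and
$$\zeta=\tfrac34(\bar p-1),\qquad \omega=\frac{\bar p-1}{8(p+3)},\qquad \beta=1+\zeta+(p+2)\omega .$$
Then $\omega<1/32$ and $\beta+\omega<\bar p$.

Fix an integer $n_0$ that is large in terms of $p$. The indices $i,l$ range over the integers at least $n_0^3$, which we divide into blocks $B_n=\{n^3,\dots,(n+1)^3-1\}$. Let $T(h)=\exp(h^8)$ and $T_i=T(i)$.

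The expressions $T_i^{o(1)}$ and $t^{o(1)}$ refer to $i\to\infty$ and $t\to\infty$ respectively. They are uniform in the starting time chosen below and in the choices of the algorithm. If $i$ and $l$ lie a bounded number of blocks apart, then $T_l=T_i^{1+o(1)}$. Also, for $\alpha>0$,
$$\sum_iT_i^{-\alpha+o(1)}e^{-t/(2T_i)}\le t^{-\alpha+o(1)},\tag{3}$$
because $\sup_{T>0}T^{-\alpha'}e^{-t/(2T)}=O(t^{-\alpha'})$ for every $0<\alpha'<\alpha$.

**The schedule.** For $j\in\{1,2\}$ and $i\in B_n$, define the height
$$h_j(i)=\begin{cases}i,& j\equiv n\pmod 2,\\ (n-1)^3-1-\frac12(i-n^3),&\text{otherwise.}\end{cases}$$
In the second case, $(n-2)^3\le h_j(i)<(n-1)^3$. So for each $j$, the heights are distinct multiples of $1/2$. They satisfy $i/2\le h_j(i)\le i$ and $h_j(i)/i\to1$. Put
$$s_j(i)=\lceil T(h_j(i))\rceil,\qquad \lambda_j(i)=1/T\bigl(h_j(i)+\tfrac14\bigr).$$

Time is counted in *rounds* $t=0,1,\dots$, grouped into consecutive *phases* indexed by $i$. Phase $i$ repeats the following pair $i^6$ times: a *run* of $s_1(i)$ rounds assigned to kernel 1, then a run of $s_2(i)$ rounds assigned to kernel 2. Every phase $i$ but the first lies between times $T_{i-1}$ and $3i^6T_i$. Thus its times and its run lengths are all $T_i^{1+o(1)}$.

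Let $\Sigma$ be the set of positive times at which a new run starts. Let $\chi(t)=1$ if round $\lfloor t\rfloor$ is assigned to kernel 1, and $\chi(t)=-1$ otherwise.

The *window* at $\sigma\in\Sigma$ consists of the rounds with $|t-\sigma|<\sigma^{1-\omega}$. The *core* of a run is its part outside all windows. Apart from finitely many runs, the core is an interval containing at least half of the run.

**The path.** Let $H_0$ have orthonormal basis $(e_i)$. Set $u_i=e_i$ if $i$ is a cube. For every other $i\in B_n$, set
$$u_i=\cos\phi_i\,e_{n^3}+\sin\phi_i\,e_{(n+1)^3}+\frac{e_i}{i},\qquad \phi_i=\frac{\pi(i-n^3)}{2|B_n|}.$$
The biorthogonal vectors are $u_i^*=ie_i$ if $i$ is not a cube, and
$$u_i^*=e_i-\sum_{l\text{ not a cube}}l\,\langle u_l,e_i\rangle\,e_l$$
if it is. Both families span the finitely supported vectors. For $i\in B_n$, both $u_i$ and $u_i^*$ are supported in $B_{n-1}\cup B_n\cup B_{n+1}$. Moreover,
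$$1\le\|u_i\|\le2,\qquad \|u_i^*\|^2\le i^3,\qquad \|u_i-u_{i-1}\|=O(i^{-2/3}).\tag{4}$$
For $j=1,2$, define
$$M_j=\sum_i\lambda_j(i)\,u_i^*\otimes u_i^*.$$
On $H_0$ we take $(K_1,K_2,K_3,K_4)=(M_1,M_2,0,M_1)$.

**The clock.** Let $Z_i=\Sigma\cap(T_i^{1/2},T_i^2]$. These times belong to phases with index at most $2i$, so $|Z_i|=O(i^7)$ with an absolute constant. Define
$$\Pi_i(t)=\chi(T_i^{1/2})\prod_{\sigma\in Z_i}\bigl(2^{1-t/\sigma}-1\bigr).$$
Expanding the product gives
$$e^{-t/T_i}\Pi_i(t)=\sum_{Y\subseteq Z_i}c_{i,Y}\,e^{-\nu_{i,Y}t},\qquad |c_{i,Y}|=2^{|Y|},\qquad \nu_{i,Y}=\frac1{T_i}+\sum_{\sigma\in Y}\frac{\ln2}{\sigma}.\tag{5}$$
Here $T_i^{-1}\le\nu_{i,Y}\le T_i^{-1/3}$ and $\sum_Y|c_{i,Y}|=3^{|Z_i|}=T_i^{o(1)}$.

For each pair $(i,Y)$ we add a new orthogonal plane, called a *cell of level $i$*. Dropping subscripts, put
$$\eta=T_i^{-\omega},\quad \tau=\eta^2,\quad \rho=e^{-\nu/4},\quad \bar\theta=\frac{1-\eta}{\rho},\quad \gamma=\frac{\rho-\bar\theta}{\eta}.$$
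These numbers satisfy
$$(1-\gamma)\eta=(1-\rho)(1+\bar\theta).\tag{6}$$
In particular, $1-\gamma$ is positive and of order $\nu/\eta$, which is small. Choose unit vectors $v,v'$ in the cell with $\langle v,v'\rangle=-\gamma$. On the cell, take
$$K_1=(1+\tau\operatorname{sgn}c)\,\eta\,v\otimes v,\qquad K_2=(1-\tau\operatorname{sgn}c)\,\eta\,v\otimes v,$$
$$K_3=\eta\,v'\otimes v',\qquad K_4=T_i^{-2/3}I.$$

**The kernels.** Assign level $i$ to $e_i$ and to an orthonormal basis of each cell of level $i$. Identify these vectors, in order of level, with the real trigonometric basis of $L_2(\mu)$, in order of frequency.

The terms of $K_j$ with index $i$ involve frequencies at most $\exp(Ci^7)$, where $C$ is absolute. Their matrix entries have absolute sum at most $\exp(Ci^7-\omega i^8)$. Hence each $K_j$ is the integral operator of a $C^\infty$ positive semidefinite kernel, bounded by $1$ when $n_0$ is large. The sum $K_1+K_2+K_3$ is injective, since the $u_i^*$ span a dense subspace of $H_0$ and $v,v'$ span their cell.

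**The starting point.** Let $i_*$ be a large cube. Let $t_*$ be the first round of the first core of phase $i_*+1$. The initial path component is $u_{i_*}=e_{i_*}$. The initial clock component $z^0$ is defined in each cell by
$$\langle z^0,v\rangle=\sqrt{A(t_*)},\qquad \langle z^0,v'\rangle=\bar\theta\sqrt{A(t_*)},\qquad\text{where } A(t)=|c|\,T_i^{-1-\zeta}e^{-\nu t}.$$
We set $f^*=\frac12(u_{i_*}+z^0)$, and always write the residual as $\frac12(\xi+z)$, with $\xi\in H_0$ and $z$ in the clock.

### 4.2 Convergence Analysis

Group the steps of (2) in pairs, and number the pairs as rounds $t_*,t_*+1,\dots$. A sequence of choices is *obedient* if

- each round applies kernel 1 or 2 and then kernel 3, and
- in every core round, the first choice is the one assigned by the schedule.

The choice between kernels 1 and 2 is unrestricted inside windows. Any finite obedient sequence extends to an infinite one.

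The first lemma says that an ideal phase projects the line of $u_{i-1}$ onto the line of $u_i$. Let $Q_i$ be the orthogonal projection onto the latter line.

**Lemma 3.** *Let $i$ be large. For $j=1,2$, let $P_j$ be the orthogonal projection of $H_0$ onto the orthogonal complement of $V_j=\operatorname{span}\{u_l^*:h_j(l)<h_j(i)\}$.*

*(a) If $s_j(i)/2\le s\le s_j(i)$, then $\|(I-M_j)^s-P_j\|\le e^{-i}$.*

*(b) If $\xi$ is a multiple of $u_{i-1}$ and $\|\xi\|\le1$, then $\|(P_2P_1)^{i^6}\xi-Q_i\xi\|\le e^{-i/512}$.*

The second lemma says that the path has small gradients and keeps its norm.

**Lemma 4.** *Along an obedient sequence, let $\xi(t)$ be the path component at the start of round $t$.*

*(a) $\|M_j\xi(t)\|\le t^{-1+o(1)}$ for $j=1,2$.*

*(b) $\inf_t\|\xi(t)\|\to1$ as $i_*\to\infty$, uniformly over obedient sequences.*

The third lemma says that the clock favors obedience by a wide margin.

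**Lemma 5.** *Along an obedient sequence, let $z$ be the clock component before either step of round $t$. Let $z_i$ be its part in the cells of level $i$.*

*(a) $\|z_i\|^2\le T_i^{-\zeta+o(1)}e^{-t/(2T_i)}$, uniformly in $t$.*

*(b) Before the first step, $\min(S_1(z),S_2(z))-S_3(z)\ge t^{-\beta-o(1)}$. Before the second step, $S_3(z)-\max(S_1(z),S_2(z))\ge t^{-\beta-o(1)}$.*

*(c) Before the first step of a core round, $\chi(t)\,(S_1(z)-S_2(z))\ge t^{-\beta-\omega-o(1)}$.*

The three lemmas are proved in Appendices B, C and D.

**Proof of Theorem 2.** We first check the target. By Lemma 5(a), the level-$i$ part of $z^0$ has norm at most $T_i^{-\zeta/2+o(1)}e^{-t_*/(4T_i)}$, and its frequencies are at most $T_i^{o(1)}$. So $z^0$ is smooth, and $\|z^0\|_\infty\to0$ as $i_*\to\infty$. Since $\|e_{i_*}\|_\infty\le\sqrt2$, we have $\|f^*\|_\infty\le1$ for large $i_*$. Also $\|f^*\|\ge1/2$ and $\|f^*\|\to1/2$.

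Next we prove by induction that the execution is obedient. Suppose that it is obedient up to some step of round $t$. Scores add over the two components. By the spectral theorem, Hölder's inequality and Lemma 4(a),
$$0\le S_j(\xi)\le\langle\xi,K_j^{\bar p}\xi\rangle\le\|K_j\xi\|^{\bar p}\le t^{-\bar p+o(1)}\qquad(j=1,\dots,4).$$
Consider any kernel among 1, 2, 3 whose selection would break obedience. By Lemma 5(b,c), its score at $\xi+z$ is below the maximum by at least
$$t^{-\beta-\omega-o(1)}-t^{-\bar p+o(1)}.$$
Since $\beta+\omega<\bar p\le2$, this exceeds $t^{-2}$ for all $t\ge t_*$ once $i_*$ is large.

If $p\ge2$, then $\zeta=3/4$, and Lemma 5(a) with (3) gives
$$S_4(z)\le\sum_iT_i^{-4/3}\|z_i\|^2\le t^{-25/12+o(1)}.$$
Thus $S_4(\xi+z)\le t^{-2+o(1)}$, whereas the maximum score is at least $t^{-\beta-o(1)}$. Kernel 4 also loses by more than $t^{-2}$.

Step $k$ lies in a round $t\le t_*(k+1)$, and halving a vector divides its scores by four. With $c_0=1/(4t_*^2)$, the next choice is therefore obedient, which completes the induction. Lemma 4(b) now gives
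$$\|r_d\|^2\ge\tfrac14\inf_t\|\xi(t)\|^2\ge(1-\varepsilon)\|f^*\|^2$$
for large $i_*$.

Finally, let $p\ge2$. Since $M_1u_l=\lambda_1(l)u_l^*$, the range of $M_1$ contains $e_{i_*}$. Also $\sum_iT_i^{2/3}\|z_i^0\|^2<\infty$, because $\zeta>2/3$. Hence $f^*$ is in the range of $K_4^{1/2}$, so $f^*\in\mathcal H_4$. ∎

### 4.3 Generalization Error

The tolerance in Theorem 2 lets us pass to the empirical algorithm.

**Theorem 6.** *Take the four kernels and the target of Theorem 2 for $p=2$, and draw labels $y\in\{-1,+1\}$ with $\mathrm E[y\mid x]=f^*(x)$. There are constants $c_1,C_1>0$, depending only on $\varepsilon$, such that for every $N$ and $\delta\in(0,1)$ the following holds with probability at least $1-\delta$, for all $1\le d\le c_1(\delta N)^{1/8}$.*

*(i) Algorithm (1) has not selected $\kappa_4$, and $\mathcal E(\hat f^d)-\mathcal E(f^*)\ge(1-2\varepsilon)/8$.*

*(ii) If $\|\cdot\|_N$ is replaced by $\|\cdot\|_{\mathcal H_j}$ in (1), then $\mathcal E(\hat f^d)-\mathcal E(f^*)\le C_1d^{-1/3}$.*

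**Proof.** Consider the four random elements $y\kappa_j(x,\cdot)$ and the sixteen random elements $\kappa_j(x,\cdot)\otimes\kappa_{j'}(x,\cdot)$. Each has RKHS or Hilbert–Schmidt norm at most $1$. Let $\Delta$ be the largest distance between one of their sample means and its expectation. Then $\mathrm E\Delta^2\le20/N$, so $\Delta\le\sqrt{20/(\delta N)}$ with probability at least $1-\delta$.

For either selection rule, let $f^k$ be the population iterate that uses the same indices as $\hat f^k$. Residual norms do not increase, so $g_j(f^k)$ and $\hat g_j(\hat f^k)$ lie in the unit ball of $\mathcal H_j$. In particular, $f^k$ is a sum of $k$ elements of such balls. Therefore
$$\|\hat g_j(f^k)-g_j(f^k)\|_{\mathcal H_j}\le(k+1)\Delta.$$
The map $f\mapsto f+\hat g_j(f)$ is nonexpansive for $\|\cdot\|_N$. By induction, $\|\hat f^k-f^k\|_N\le k(k+1)\Delta/2$. Since $\|\hat g_j(f)-\hat g_j(f')\|_{\mathcal H_j}\le\|f-f'\|_N$, we obtain
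$$\|\hat g_j(\hat f^k)-g_j(f^k)\|_{\mathcal H_j}\le(k+1)^2\Delta,\qquad \|\hat f^d-f^d\|_\infty\le d^3\Delta.$$
On the unit ball of $\mathcal H_j$ we also have $\bigl|\|g\|_N^2-\|g\|^2\bigr|\le\Delta$. So the squared empirical gradient norms are within $3(k+1)^2\Delta$ of the population scores. Hence $(f^k)$ follows the corresponding $p$-rule with tolerance $6(k+1)^2\Delta$.

Choose $c_1$ so that $d^4\Delta\le\min(c_0/6,\varepsilon/8)$ in the stated range of $d$. For (i), Theorem 2 shows that $\kappa_4$ is not selected and that
$$\|\hat f^d-f^*\|^2\ge\frac{1-\varepsilon}4-2d^3\Delta\ge\frac{1-2\varepsilon}4.$$
For (ii), apply Theorem 1(ii) with $R=\|f^*\|_{\mathcal H_4}$ and $\epsilon=d^{-2}$, and use $\|\hat f^d-f^d\|_\infty\le1/d$. ∎

**Remark.** Theorem 6 is compatible with geometric convergence of the training loss on each fixed sample. It shows that the number of iterations needed for a fixed excess risk grows with $N$, although the distribution and the pool are fixed and one kernel represents the target exactly. Duplicating kernels leaves the iterates unchanged, so the example also covers the regime $d\ll m$.

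## 5. Conclusion

Comparing functional gradients in $\ell_2$ can stop greedy MKL from converging, even with three smooth kernels. Among the $p$-rules with $p\ge1$, only the functional norm converges for every pool. Our kernels are built for the purpose, and we do not know whether standard families such as Gaussian kernels can fail in the same way. We have not settled whether two kernels suffice, what happens for $p<1$, or whether the exponent $1/8$ in Theorem 6 can be improved.

## References

- P. A. Borodin and E. Kopecká. Alternating projections, remotest projections, and greedy approximation. *J. Approx. Theory*, 2020. arXiv:1911.06176.
- P. A. Borodin and E. Kopecká. Convergence of remote projections onto convex sets. arXiv:2312.17574, 2023.
- R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. *Adv. Comput. Math.*, 5:173–187, 1996.
- H. S. Hundal. An alternating projection that does not converge in norm. *Nonlinear Anal.*, 57:35–61, 2004.
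- R. Jin, T. Yang, and M. Mahdavi. Sparse multiple kernel learning with geometric convergence rate. arXiv preprint, 2013.
- L. K. Jones. On a conjecture of Huber concerning the convergence of projection pursuit regression. *Ann. Statist.*, 15:880–882, 1987.
- J. M. Klusowski and J. W. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.
- E. Kopecká and V. Müller. A product of three projections. *Studia Math.*, 223:175–186, 2014.
- E. Kopecká and A. Paszkiewicz. Strange products of projections. *Israel J. Math.*, 2017. arXiv:1508.05029.
- G. R. G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui, and M. I. Jordan. Learning the kernel matrix with semidefinite programming. *J. Mach. Learn. Res.*, 5:27–72, 2004.
- M. Novikov. A closed-form convergence criterion for the weak greedy algorithm. arXiv:2606.14467, 2026.
- A. Paszkiewicz. The Amemiya–Ando conjecture falls. arXiv:1203.3354, 2012.
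- V. N. Temlyakov. A criterion for convergence of weak greedy algorithms. *Adv. Comput. Math.*, 17:269–280, 2002.

## Appendix A. [Proof of Theorem 1]

Put $\alpha_k=\|K_{j_k}^{1/2}r_k\|$ and $b_k=R+\sum_{k'<k}\alpha_{k'}$. Since $K_j^2\le K_j$, we have $\|r_{k+1}\|^2\le\|r_k\|^2-\alpha_k^2$. Hence $\sum_k\alpha_k^2\le\|f^*\|^2$ and $b_k\le R+\sqrt k\,\|f^*\|$.

We prove (ii) first, noting that $\|f^*\|\le R$. The residual $r_k$ is a sum of terms $K_j^{1/2}g$ in which the norms $\|g\|$ add up to at most $b_k$. So for $k<d$,
$$\|r_k\|^2\le b_k\max_j\|K_j^{1/2}r_k\|\le b_k\alpha_k+2R\sqrt{d\epsilon}.$$
Let $a_k=\|r_k\|^2-2R\sqrt{d\epsilon}$. We may assume $a_d>0$. From $a_k\le b_k\alpha_k$ and $a_{k+1}\le a_k-\alpha_k^2$, we get
$$a_{k+1}\le a_k(1-\alpha_k/b_k)\qquad\text{and}\qquad a_{k+1}\le a_k(1-a_k/b_k^2).$$
The first inequality shows that $a_kb_k$ does not increase, so $a_db_d\le R^3$. The second shows that $b_k^2/a_k$ grows by at least $1$ per step. Thus $a_d^3=(a_db_d)^2\,a_d/b_d^2\le R^6/d$.

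For (i), injectivity makes $\sum_j\mathcal H_j$ dense in $L_2(\mu)$. Take any $\tilde f=\sum_jf_j$ in this space, and let $R=\sum_j\|f_j\|_{\mathcal H_j}$. As above,
$$\|r_k\|^2\le\|f^*\|\,\|f^*-\tilde f\|+b_k\alpha_k.$$
Square summability gives $\liminf\sqrt k\,\alpha_k=0$. So $\lim\|r_k\|^2\le\|f^*\|\,\|f^*-\tilde f\|$, which can be made arbitrarily small. ∎

## Appendix B. [Proof of Lemma 3]

Let $J_j=\{l:h_j(l)<h_j(i)\}$ and $J=J_1\cup J_2$. Every element of $J$ is at most $2i$. If $J'\subseteq J$ and $w\in\operatorname{span}\{u_l^*:l\in J'\}$, then $\|w\|^2=\sum_{l\in J'}\langle w,u_l\rangle\langle w,u_l^*\rangle$. By (4),
$$\max_{l\in J'}|\langle w,u_l^*\rangle|\ge\frac{\|w\|}{4i}.\tag{7}$$

**(a)** Put $h=h_j(i)$. Write $M_j=M'+M''$, where $M'$ contains the terms with $l\in J_j$. These terms have $h_j(l)\le h-\frac12$. By (7), $M'\ge 1/(16i^2T(h-\frac14))$ on $V_j$, while $M'=0$ on $V_j^\perp$.

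The remaining heights are distinct multiples of $1/2$ and are at least $h$. By (4) and $l\le2h_j(l)$, we have $\|M''\|=O(i^3)/T(h+\frac14)$. Since $I-M_j$ and $I-M'$ are contractions, their $s$-th powers differ by at most $s\|M''\|$. Therefore
$$\|(I-M_j)^s-P_j\|\le O(i^3)\frac{T(h)}{T(h+\frac14)}+\exp\left(-\frac{T(h)}{32i^2\,T(h-\frac14)}\right).$$
Both $T(h+\frac14)/T(h)$ and $T(h)/T(h-\frac14)$ are $\exp(\Theta(i^7))$, which proves (a).

**(b)** Let $i\in B_n$. We claim that $J$ contains every $l\ne i$ in the blocks up to and including $B_{n+1}$. Take $j\equiv n\pmod 2$, so that $h_j(i)=i$.

- If $l<i$, then $h_j(l)\le l<i$.
- If $l>i$ and $l\in B_n$, then $h_{3-j}(l)<h_{3-j}(i)$.
- If $l\in B_{n+1}$, then $h_j(l)<n^3\le i$.

This proves the claim.

Since $i\notin J$, both projections fix $Q_i\xi$. The vector $\xi-Q_i\xi$ is finitely supported. It is orthogonal to $u_i$, and to every $u_l$ with $l\ge(n+2)^3$. Its expansion in the $u_l^*$ therefore uses only indices in $J$, so it lies in $V_1+V_2$. This subspace is invariant under $P_1$ and $P_2$.

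For $w\in V_1+V_2$, put $\alpha=\|w-P_1w\|$ and $\alpha'=\|P_1w-P_2P_1w\|$. By (7) and (4),
$$\alpha+\alpha'\ge\max_j\|w-P_jw\|\ge\frac{\|w\|}{4i(2i)^{3/2}}.$$
Hence
$$\|P_2P_1w\|^2=\|w\|^2-\alpha^2-\alpha'^2\le\left(1-\frac1{256i^5}\right)\|w\|^2.$$
Applying this $i^6$ times to $\xi-Q_i\xi$ proves (b). ∎

## Appendix C. [Proof of Lemma 4]

**(a)** We first compare the two operators. Fix $q\ge1$, and let $W$ be any product of $q$ factors from $\{M_1,M_2\}$. We claim that, for $j\in\{1,2\}$ and $\|\xi\|\le1$,
$$\|W\xi\|\le t^{o(1)}\bigl(\|M_j^q\xi\|+t^{-q}\bigr).\tag{8}$$

Say that a matrix has *order $\alpha$* if its $(i,l)$ entry is at most $T_i^{-\alpha+o(1)}$ in absolute value, and vanishes unless $i$ and $l$ lie a bounded number of blocks apart. Row $i$ then has $O(i)$ non-zero entries, and orders add under multiplication. The matrix $M_j$ has order $1$. Its inverse as a row-finite matrix is $G_j=\sum_l\lambda_j(l)^{-1}u_l\otimes u_l$, which has order $-1$.

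The rows of $W$ with $T_i>t$ have total Hilbert–Schmidt norm at most $t^{-q+o(1)}$. For the rows with $T_i\le t$, write $W=(WG_j^q)M_j^q$. The matrix $WG_j^q$ has order $0$, so these rows of it have total Hilbert–Schmidt norm at most $t^{o(1)}$. This proves (8).

Now let $\xi$ be the state at the end of a core, near time $t$. That core applied a single operator $I-M_j$ exactly $s=t^{1+o(1)}$ times. So
$$\|M_j^q\xi\|\le\max_{0\le\lambda\le1}\lambda^q(1-\lambda)^s\le(q/s)^q.$$
By (8), $\|W\xi\|\le t^{-q+o(1)}$ for every product $W$ of $q$ factors.

The following window has at most $L=t^{1-\omega+o(1)}$ rounds. Let $U$ be the product of the factors $I-M_{j_k}$ applied during any initial part of it. Telescoping gives
$$U=I-\sum_kU_kM_{j_k},$$
where $U_k$ is the product of the factors after the $k$-th. Apply the same identity to each $U_k$, and continue to depth $q=\lceil1/\omega\rceil$. This expresses $U\xi$ as a sum of

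- at most $L^{q'}$ terms $\pm W\xi$, where $W$ has $q'$ factors, for each $0\le q'<q$, and
- at most $L^q$ terms $\pm U'W\xi$, where $W$ has $q$ factors and $U'$ is a contraction.

Consequently, for $j=1,2$,
$$\|M_jU\xi\|\le\sum_{q'<q}L^{q'}t^{-q'-1+o(1)}+L^qt^{-q+o(1)}\le t^{-1+o(1)}.$$
This proves (a) throughout the window and at the start of the next core. It also holds at the start of the first core, because $\|M_ju_{i_*}\|=\lambda_j(i_*)\|u_{i_*}^*\|$.

During a core assigned to kernel $j$, the quantity $\|M_j\xi\|$ does not increase. Inequality (8) with $q=1$ then bounds $\|M_{3-j}\xi\|$. The estimate at the end of each core used only $\|\xi\|\le1$, so the $t^{o(1)}$ factors do not accumulate. This proves (a).

**(b)** By (a), a window that follows a core of phase $i$ moves $\xi$ by at most $T_i^{-\omega+o(1)}\le e^{-i}$. Let $\xi_i$ be the state at the start of the first core of phase $i+1$, so that $\xi_{i_*}=u_{i_*}$. Between $\xi_{i-1}$ and $\xi_i$ there are $2i^6$ cores and $2i^6$ windows. By Lemma 3(a),
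$$\|\xi_i-(P_2P_1)^{i^6}\xi_{i-1}\|\le4i^6e^{-i}.$$
Put $\bar\xi_i=Q_i\cdots Q_{i_*+1}u_{i_*}$. By Lemma 3(b) and induction,
$$\|\xi_i-\bar\xi_i\|\le\sum_{l>i_*}\bigl(4l^6e^{-l}+e^{-l/512}\bigr).$$
The sine of the angle between $u_{l-1}$ and $u_l$ is at most $\|u_l-u_{l-1}\|$. By (4),
$$\|\bar\xi_i\|^2\ge1-\sum_{l>i_*}O(l^{-4/3}).$$
Both series tend to zero as $i_*\to\infty$. Since $\|\xi(t)\|$ is non-increasing, (b) follows. ∎

## Appendix D. [Proof of Lemma 5]

We begin with a single cell. Steps act alternately along $v$ and $v'$. Before a step, let $a$ be the inner product of $z$ with the vector about to be used, and let $b$ be its inner product with the other vector. The step uses an eigenvalue $\eta'$ with $|\eta'-\eta|\le\tau\eta$. After it, the two vectors exchange roles, so
$$(a,b)\mapsto\bigl(b+\gamma\eta'a,\ (1-\eta')a\bigr).$$
The ratio $\theta=b/a$ starts at $\bar\theta$ and is mapped to $F(\theta,\eta')=(1-\eta')/(\theta+\gamma\eta')$.

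Suppose that $|\theta-\bar\theta|\le6\tau$. Since $\bar\theta+\gamma\eta=\rho$ and $1-\rho\le\nu\le\tau=\eta^2$,
$$|F(\theta,\eta)-\bar\theta|=\frac{(1-\eta)\,|\theta-\bar\theta|}{\rho\,(\theta+\gamma\eta)}\le\Bigl(1-\frac\eta2\Bigr)6\tau.$$
Also $|\partial F/\partial\eta'|\le3$, so replacing $\eta$ by $\eta'$ changes $F$ by at most $3\tau\eta$. Hence $|\theta-\bar\theta|\le6\tau$ at every step. In particular, $a,b>0$ and $\theta\le1-\eta/2$.

By (6), each step multiplies $a+b$ by
$$1-\frac{(1-\gamma)\eta'}{1+\theta}=1-(1-\rho)(1+O(\tau))=\rho^{1+O(\tau)}.$$
A round has two steps, and $\rho^4=e^{-\nu}$. So before either step of round $t$,
$$a^2=A(t)\exp\bigl(O(\tau(1+\nu t))\bigr).\tag{9}$$
Since $\tau$ is small and $\nu\ge1/T_i$, this implies
$$|a^2-A(t)|\le O(\tau)\,|c|\,T_i^{-1-\zeta}e^{-t/(2T_i)}.\tag{10}$$

**(a)** The squared norm of $z$ in the cell is
$$\frac{(a+b)^2}{2(1-\gamma)}+\frac{(a-b)^2}{2(1+\gamma)}=O(T_ia^2),$$
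where we used (6). Now apply (10) and sum over $Y$, using $\sum_Y|c_{i,Y}|=T_i^{o(1)}$.

**(b)** In each cell, a kernel acting along the vector about to be used has score $(1+O(\tau))\eta^pa^2$. A kernel acting along the other vector has score $(1+O(\tau))\eta^p\theta^2a^2$. The difference is at least $\eta^{p+1}a^2/2$, so every cell contributes with the required sign.

Choose $i$ with $T_{i-1}<t\le T_i$. The cell $(i,\emptyset)$ has $|c|=1$ and $\nu=1/T_i$. By (9), it alone contributes at least $t^{-1-\zeta-(p+1)\omega-o(1)}\ge t^{-\beta-o(1)}$.

**(c)** With $\eta$ and $\tau$ taken at level $i$, put
$$w_i=\bigl((1+\tau)^p-(1-\tau)^p\bigr)\eta^pT_i^{-1-\zeta}=T_i^{-\beta+o(1)}.$$
By (5), (10) and (3),
$$\Bigl|S_1(z)-S_2(z)-\sum_iw_ie^{-t/T_i}\Pi_i(t)\Bigr|\le t^{-\beta-2\omega+o(1)}.\tag{11}$$
We have $|\Pi_i(t)|\le1$. So the levels with $T_i>t^2$ contribute at most $t^{-2\beta+o(1)}$ in absolute value, and those with $T_i<t^{1/2}$ contribute $O(e^{-\sqrt t})$.

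Every other level satisfies $T_i^{1/2}\le t\le T_i^2$. On this interval, $\Pi_i$ changes sign exactly when $\chi$ does, so $\chi(t)\Pi_i(t)\ge0$. It therefore suffices to show that $|\Pi_i(t)|\ge t^{-\omega-o(1)}$ for the level with $T_{i-1}<t\le T_i$. We use
$$|2^{1-t/\sigma}-1|\ge\tfrac12\min\bigl(1,|t/\sigma-1|\bigr).$$

Among any three consecutive runs, one has length at least $T_l$, where $l$ is its phase, and it ends by time $3l^6T_l$. So among any four consecutive elements of $Z_i$, the ratio of the last to the first is at least $1+i^{-7}$, for large $i$. Hence at most three $\sigma\in Z_i$ satisfy $|t/\sigma-1|<i^{-8}$. The product of all the other factors has absolute value at least
$$(2i^8)^{-|Z_i|}=\exp\bigl(-O(i^7\ln i)\bigr)=t^{-o(1)}.$$

The remaining times $\sigma$, at most three, are separated by runs of length $t^{1-o(1)}$. All but the one nearest to $t$ therefore give factors of size at least $t^{-o(1)}$. Since $t$ is a core round, the nearest satisfies $|t/\sigma-1|\ge\sigma^{-\omega}$. Thus $|\Pi_i(t)|\ge t^{-\omega-o(1)}$.

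This level contributes at least $t^{-\beta-\omega-o(1)}$ with sign $\chi(t)$. That dominates both the discarded levels and the error in (11), which proves (c). ∎
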